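# Value Iteration from Functions of the Right Order of Magnitude: Generic Convergence, Sharp Rates, and Exceptional Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study value iteration in deterministic discounted dynamic programming with unbounded returns and no topological assumption. We assume that the discounted sum of positive returns is bounded over the paths from each state. We then fix a state and let the discount factor vary. If the initial function has the same order of magnitude as the value function, then value iteration converges at that state for all but countably many discount factors. Among the discount factors with a finite value, the error after $n$ steps is $O(n^{-s})$ outside a set of $s$-dimensional Hausdorff measure zero, for each $s\in(0,1]$. If the initial function also lies below the value function, the errors are summable for almost every such discount factor. We construct examples showing that none of these exceptional sets can be reduced and that the rates cannot be improved. In one model the error is at least of order $1/n$ for every discount factor. In smooth concave cake-eating problems, the error from below can exceed a multiple of any given decreasing summable sequence, again for every discount factor.

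**Keywords:** Dynamic programming, value iteration, rate of convergence, discount factor, unbounded returns.

**JEL Classification:** C61

## 1 Introduction

Value iteration is the standard method of computing a value function. When the Bellman operator is a contraction, it converges geometrically from every function in the relevant space. Contraction arguments cover bounded returns (Stokey and Lucas, 1989) and many models with unbounded returns (Rincón-Zapatero and Rodríguez-Palmero, 2003; Martins-da-Rocha and Vailakis, 2010).

Kamihigashi (2014) showed that much of this theory needs neither a contraction nor a topology. Suppose that the Bellman operator maps an order interval into itself, and that the two ends of the interval satisfy transversality conditions. Then the value function is the only fixed point in the interval, and value iteration from the lower end converges to it. Two things are lost, however. There is no rate of convergence, and an example in the same paper shows that iteration from the upper end can converge to the wrong function.

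We determine how much of this loss can be recovered by discarding a small set of discount factors. We impose two restrictions. The discounted sum of positive returns must be bounded over the paths from each state, and the initial function must have the same order of magnitude as the value function. We show by example that neither restriction can be dropped.

Our first result gives three guarantees at any given state.

- Value iteration converges for all but countably many discount factors, whether it starts above or below the value function.
- Among the discount factors with a finite value, the error is $O(n^{-s})$ outside a set of $s$-dimensional Hausdorff measure zero, for $0<s\le 1$. In particular, it is $O(1/n)$ almost everywhere.
- If the iteration starts below the value function, the errors are summable for almost every discount factor with a finite value.

Our other two results are matching lower bounds. Every countable set occurs as the set of discount factors at which convergence fails, and there are analogous converses for the other two guarantees. Moreover, no better rate can be obtained by discarding more discount factors, since the worst case can occur at all of them in a single model. For iteration from below, this already happens in cake-eating problems with smooth, strictly concave utility.

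The reason for the guarantees is simple. Suppose that returns are nonpositive and that we start from $c$ times the value function. After $n$ steps we have solved a problem in which all returns from period $n$ onward are multiplied by $c$. Multiplying the discount factor by $c^{1/n}$ distorts every return in the same direction, and by at least as much. Hence the error is bounded by the effect on the value of a change of order $1/n$ in the discount factor. The value is monotone in the discount factor, so this effect is small at most points.

The approach has two limitations. The exceptional sets depend on the state. In addition, to decide whether a particular discount factor is exceptional, one needs some information on how the value depends on it.

The closest earlier results are those of Kamihigashi (2014), Yu and Bertsekas (2015), and Yu (2015), who obtain convergence from below without a rate, and those of Whittle (1979) and Lincoln and Rantzer (2006), who obtain convergence from above for restricted classes of models. We discuss them in Subsection 3.3. The idea of using monotonicity in a parameter to gain an estimate at almost every parameter value is known in the calculus of variations as the monotonicity trick (Struwe, 1988). The link between the timing of a payoff stream and the sensitivity of its value to the discount factor goes back at least to Hicks (1939).

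Section 2 states the main results. Section 3 derives consequences, including one for stochastic models. Section 4 constructs the examples that prove the lower bounds, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Main Results

Let $X$ be a set, let $\Gamma$ be a nonempty-valued correspondence on $X$ with graph $D\subset X\times X$, and let $u:D\to[-\infty,\infty)$. A *path* is a sequence $\{x_t\}_{t=0}^\infty$ with $x_{t+1}\in\Gamma(x_t)$ for all $t$. Along a path we write $u_t=u(x_t,x_{t+1})$. The set of paths with $x_0=x$ is denoted by $\Pi(x)$. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$, and we use "increasing" and "decreasing" in the weak sense.

The model $(X,\Gamma,u)$ is held fixed, while the discount factor ranges over $I=(0,\bar\beta)$, where $0<\bar\beta\le1$. Our assumption on the model is

$$\forall\beta\in I,\ \forall x\in X,\qquad \sup_{\Pi(x)}\sum_{t=0}^\infty\beta^tu_t^+<\infty. \tag{2.1}$$

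This is the general convergence condition of total-reward dynamic programming (see Yu, 2015). It allows $u$ to be unbounded in both directions, and it holds in both growth models of Kamihigashi (2014, Section 4).

Let $V$ be the set of functions $v:X\to[-\infty,\infty)$. For $\beta\in I$, define the value function and the Bellman operator by

$$v_\beta(x)=\sup_{\Pi(x)}\sum_{t=0}^\infty\beta^tu_t,\qquad (B_\beta v)(x)=\sup_{y\in\Gamma(x)}\{u(x,y)+\beta v(y)\}. \tag{2.2}$$

Under (2.1), each sum exists in $[-\infty,\infty)$, and $v_\beta\in V$ is a fixed point of the monotone operator $B_\beta$ (Kamihigashi, 2014, Lemma 2.1).

For reference, we recall Theorem 2.1 of Kamihigashi (2014). Suppose that $\underline v,\overline v\in V$ satisfy

$$\underline v\le\overline v,\qquad B_\beta\underline v\ge\underline v,\qquad B_\beta\overline v\le\overline v, \tag{2.3}$$

$$\liminf_{t\to\infty}\beta^t\underline v(x_t)\ge0\quad\text{on every path with }\textstyle\sum_t\beta^tu_t>-\infty, \tag{2.4}$$

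$$\limsup_{t\to\infty}\beta^t\overline v(x_t)\le0\quad\text{on every path.} \tag{2.5}$$

Then $v_\beta$ is the only fixed point of $B_\beta$ in the order interval $[\underline v,\overline v]$, and $B_\beta^n\underline v\to v_\beta$ pointwise.

We now specify our initial functions. For $p\ge1$, let $V_\beta^p$ be the set of $v\in V$ for which there is a constant $c\ge1$ such that, everywhere on $X$,

$$1+v^+\le c(1+v_\beta^+)^p,\qquad 1+v^-\le c(1+v_\beta^-)^p,\qquad 1+v_\beta^-\le c(1+v^-)^p. \tag{2.6}$$

By "the same order of magnitude as the value function" we mean membership in $V_\beta^1$. For example, $\theta v_\beta+g\in V_\beta^1$ for every $\theta>0$ and every bounded function $g$. The larger class

$$V_\beta^{1+}=\bigcap_{p>1}V_\beta^p$$

also allows unbounded factors of error, such as powers of $\ln(e+|v_\beta|)$. All iterates of functions in these classes belong to $V$ by Lemma A.1.

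Let $I(x)=\{\beta\in I:v_\beta(x)>-\infty\}$. Given $x$, $\beta\in I(x)$, and an initial function $v$, the error after $n$ steps is

$$e_n(v)=|(B_\beta^nv)(x)-v_\beta(x)|. \tag{2.7}$$

For $s\in(0,1]$, we call a set of real numbers *$s$-null* if its $s$-dimensional Hausdorff measure is zero. This means that it can be covered by countably many intervals $J_i$ with $\sum_i|J_i|^s$ arbitrarily small. The 1-null sets are the Lebesgue null sets.

**Theorem 2.1.** *Assume (2.1), and let $x\in X$.*

*(a) The function $\beta\mapsto v_\beta(x)\in[-\infty,\infty)$ is continuous at all but countably many $\beta\in I$. At each point of continuity, $(B_\beta^nv)(x)\to v_\beta(x)$ for every $v\in V_\beta^{1+}$.*

*(b) Let $s\in(0,1]$. For all $\beta\in I(x)$ outside an $s$-null set, $e_n(v)=O(n^{-s})$ for every $v\in V_\beta^1$.*

*(c) For almost every $\beta\in I(x)$, $\sum_ne_n(v)<\infty$ for every $v\in V_\beta^1$ with $v\le v_\beta$.*

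Theorem 2.1 does not assume (2.3)–(2.5). All our lower bounds, on the other hand, are attained in models where these conditions hold.

**Theorem 2.2.** *For each of the following statements there is a model, with a state $x$, in which the statement is true. In each model, $X$ is countable and $u\le0$. For every $\beta\in(0,1)$, the function $v_\beta$ is real-valued, and $\underline v=4v_\beta$ and $\overline v=v_\beta/4$ satisfy (2.3)–(2.5).*

*(a) Given a countable set $E\subset(0,1)$: $e_n(\overline v)\not\to0$ if and only if $\beta\in E$.*

*(b) Given $s\in(0,1]$ and an $s$-null set $E\subset(0,1)$: $\limsup_n n^se_n(\overline v)=\infty$ for every $\beta\in E$.*

*(c) Given a Lebesgue null set $E\subset(0,1)$: $\sum_ne_n(\underline v)=\infty$ for every $\beta\in E$.*

*(d) For every $\beta\in(0,1)$ and $n\ge2$, $e_n(\overline v)\ge\beta^2/(4n)$. Furthermore, for every $\beta\in(0,1)$ and $p>1$, there is $v\in V_\beta^p$ with $e_n(v)\not\to0$.*

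Parts (a)–(c) show that each class of exceptional sets in Theorem 2.1 is the smallest possible. Part (d) shows that $O(1/n)$ cannot be replaced by $o(1/n)$, and that $V_\beta^{1+}$ cannot be replaced by $V_\beta^p$ for any $p>1$. It also shows that the inequality $v\le v_\beta$ is needed in Theorem 2.1(c).

The next result shows that summability is the best possible conclusion from below, even in a very regular model.

**Theorem 2.3.** *Let $\{a_n\}_{n=1}^\infty$ be a decreasing summable sequence of strictly positive numbers. There is a continuous function $U:[0,\infty)\to[-\infty,0)$, infinitely differentiable on $(0,\infty)$ with $U'>0$ and $U''<0$, such that the cake-eating problem*

$$X=[0,\infty),\qquad\Gamma(x)=[0,x],\qquad u(x,y)=U(x-y) \tag{2.8}$$

*has the following properties for all $\beta\in(0,1)$, $x>0$, and $c>1$. The value $v_\beta(x)$ is finite, the functions $\underline v=cv_\beta$ and $\overline v=0$ satisfy (2.3)–(2.5), and there is $\kappa=\kappa(\beta,x,c)>0$ such that*

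$$\forall n\ge2,\qquad e_n(cv_\beta)\ge\kappa a_n,\qquad e_n(0)\ge\kappa\sum_{t\ge n}a_t. \tag{2.9}$$

For instance, the error from below can be at least of order $1/(n\ln^2n)$ for every discount factor. The tail sums in (2.9) can vanish arbitrarily slowly, so there is no rate at all for iteration from zero.

## 3 Corollaries

### 3.1 Special Cases

One need not know $v_\beta$ to find functions in $V_\beta^1$. It suffices that the two ends of Kamihigashi's order interval have the same order of magnitude.

**Corollary 3.1.** *Assume (2.1). Let $\beta\in I$, and let $\underline v,\overline v\in V$ satisfy (2.3)–(2.5). Suppose that for some $c\ge 1$,*

$$1+\overline v^{\,+}\le c(1+\underline v^+),\qquad 1+\underline v^-\le c(1+\overline v^{\,-}). \tag{3.1}$$

*Then $[\underline v,\overline v]\subset V_\beta^1$. In particular, value iteration converges at $x$ from every function in $[\underline v,\overline v]$, unless $\beta$ belongs to the countable set in Theorem 2.1(a).*

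*Proof.* We have $v_\beta\in[\underline v,\overline v]$. Hence for $v\in[\underline v,\overline v]$, both $v^+$ and $v_\beta^+$ lie between $\underline v^+$ and $\overline v^{\,+}$, and both $v^-$ and $v_\beta^-$ lie between $\overline v^{\,-}$ and $\underline v^-$. Thus (3.1) implies (2.6) with $p=1$. □

In one-sector models, our restriction on the initial function costs nothing for iteration from below. We say that a model with $X\subset\mathbb R$ has *free disposal* if, whenever $(x,y)\in D$ and $x',y'\in X$ satisfy $x'\ge x$ and $y'\le y$, we have $(x',y')\in D$ and $u(x',y')\ge u(x,y)$. This covers $\Gamma(x)=[0,f(x)]$ and $u(x,y)=U(f(x)-y)$ for any increasing $f$ and $U$, continuous or not.

**Proposition 3.1.** *Assume (2.1), $X\subset\mathbb R$, and free disposal. Let $\beta\in I$, and let $v\in V$ be an increasing function with $v\le v_\beta$. Then $v$ satisfies the transversality condition (2.4) if and only if $v\in V_\beta^1$.*

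The proof is in the Appendix.

**Corollary 3.2.** *Assume (2.1), $X\subset\mathbb R$, and free disposal, and let $x\in X$. For almost every $\beta\in I(x)$, every $\underline v\in V$ that satisfies $\underline v\le v_\beta$, $B_\beta\underline v\ge\underline v$, and (2.4) has $\sum_{n\ge1}e_n(\underline v)<\infty$ and $e_n(\underline v)=o(1/n)$.*

*Proof.* By free disposal, $B_\beta\underline v$ is an increasing function. It lies between $\underline v$ and $v_\beta$, so it satisfies (2.4). Hence $B_\beta\underline v\in V_\beta^1$ by Proposition 3.1, and Theorem 2.1(c) gives summability. The errors are decreasing, and a decreasing summable sequence is $o(1/n)$. □

For these models, Corollary 3.2 attaches a rate to every initial function allowed by Theorems 2.1 and 2.2 of Kamihigashi (2014). The rate is sharp by Theorem 2.3, since (2.8) has free disposal.

Proposition 3.1 also shows that Theorem 2.1(a) reaches beyond the transversality condition. Suppose that the finite values of $v_\beta$ are unbounded below in such a model. Then $v=-v_\beta^-\ln(e+v_\beta^-)$ violates (2.4), and yet it belongs to $V_\beta^{1+}$.

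### 3.2 Stochastic Models

For nonpositive returns, the idea described in the Introduction can be expressed without reference to paths. The following scaling argument is in the tradition of Krasnosel'skii (1964).

**Proposition 3.2.** *Let $N$ be a set of functions from $X$ to $[-\infty,0]$ that is closed under multiplication by strictly positive constants. Let $T:N\to N$ be monotone, with $T(\theta v)\le\theta Tv$ for $\theta\in(0,1]$. Put $B_\beta v=T(\beta v)$. Suppose that $B_\beta$ has a fixed point $v_\beta\in N$ for each $\beta\in(0,1)$, and that $v_\beta$ is decreasing in $\beta$. If $v\in N$ satisfies $cv_\beta\le v\le v_\beta/c$ with $c\ge1$, then*

$$v_{c^{1/n}\beta}\le B_\beta^nv\le v_{c^{-1/n}\beta}\qquad\text{whenever }c^{1/n}\beta<1. \tag{3.2}$$

*Consequently, for each $x$, iteration from every such $v$ converges at $x$ for all but countably many $\beta$. The error is $O(1/n)$ for almost every $\beta$ with $v_\beta(x)>-\infty$.*

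*Proof.* Let $r=c^{-1/n}$. For $k\ge1$,

$$B_\beta(r^kv_{r\beta})=T(r^{k-1}r\beta v_{r\beta})\le r^{k-1}v_{r\beta}.$$

Since $v\le r^nv_\beta\le r^nv_{r\beta}$, we obtain $B_\beta^nv\le v_{r\beta}$. The other inequality follows in the same way with $1/r$ in place of $r$, because $T(\theta v)\ge\theta Tv$ for $\theta\ge1$. Finally, a monotone function is continuous outside a countable set, and it is differentiable almost everywhere on the interval where it is finite. □

The hypotheses hold for Borel Markov decision models with nonpositive returns. In that case $N$ is the set of nonpositive upper semianalytic functions, $T$ is the undiscounted Bellman operator, and $v_\beta$ is the value function (Bertsekas and Shreve, 1978, Chapter 9).

### 3.3 Comparison with Earlier Results

We describe all results in terms of maximization.

*Convergence from below.* For nonpositive returns, Yu and Bertsekas (2015, Theorem 5.1) prove convergence from any $v$ with $cv_\beta\le v\le v_\beta$. Yu (2015, Theorem 3.1) extends this to returns of both signs under the general convergence condition. Peng, Stachurski, and Yang (2026) obtain monotone convergence from below in abstract programs with globally stable policy operators. Like Kamihigashi's theorem, these results need no exceptional set and give no rate. For $v\in V^1_\beta$ with $v\le v_\beta$, what we add is the rate and its optimality.

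*Convergence from above.* It has been known since Strauch (1966) that iteration from above can fail. The known remedies are compactness assumptions (Schäl, 1975), transfinite iteration (Maitra and Sudderth, 1992), and the bridging condition of Whittle (1979) and its extension by Yu (2015). Whittle's condition requires, roughly, that the value function be within a constant factor of a finite-horizon value function. Theorem 2.1(a) and Proposition 3.2 need none of these. They show that at each state, the theorem of Yu and Bertsekas becomes two-sided once countably many discount factors are removed.

*Rates.* Lincoln and Rantzer (2006) also consider initial functions within constant factors of the value function. They obtain a geometric rate by assuming that the continuation value is bounded in magnitude by a multiple of the one-period return. By Theorem 2.3 with $a_n=n^{-2}$, no result with a geometric rate can cover all smooth concave cake-eating problems. The $O(1/n)$ bounds of Lee and Ryu (2023) are of a different kind. They concern the Bellman residual of a modified iteration when the discount factor is close or equal to one.

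## 4 Examples

In Subsections 4.1–4.3 we have $u\le0$, so (2.1) holds with $\bar\beta=1$. For such models, (2.3)–(2.5) hold with $\underline v=cv_\beta$ and with either $\overline v=v_\beta/c$ or $\overline v=0$, for any $c\ge1$. Indeed, (2.3) follows from $cu\le u\le u/c\le0$ and $B_\beta v_\beta=v_\beta$. Condition (2.4) follows from $\beta^tv_\beta(x_t)\ge\sum_{i\ge t}\beta^iu_i$, and (2.5) holds because $\overline v\le0$.

### 4.1 Choosing a Payment Schedule

Let $\mathcal P$ be a nonempty countable set of polynomials with nonnegative coefficients. We interpret the coefficients of a polynomial as a schedule of payments. At an initial state $o$ the agent chooses a schedule, and thereafter pays it off.

Formally, let $(\sigma P)(z)=(P(z)-P(0))/z$, and let $X=\{o\}\cup\{\sigma^kP:P\in\mathcal P,\ k\ge0\}$. Define

$$\Gamma(o)=\mathcal P,\quad u(o,P)=0,\qquad\Gamma(P)=\{\sigma P\},\quad u(P,\sigma P)=-P(0). \tag{4.1}$$

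Then $v_\beta(P)=-P(\beta)$ and $v_\beta(o)=-\beta\inf_{P\in\mathcal P}P(\beta)$. Write $P=P_{<n}+P_{\ge n}$, where $P_{<n}$ collects the terms of degree less than $n$. For $\theta>0$ and $n\ge1$,

$$(B_\beta^{n+1}(\theta v_\beta))(o)=-\beta\inf_{P\in\mathcal P}\{P_{<n}(\beta)+\theta P_{\ge n}(\beta)\}. \tag{4.2}$$

All errors in this subsection and the next are evaluated at $o$.

**Lemma 4.1.** *Let $\Phi:(0,1)\to[0,1]$ be increasing and right-continuous. Let $\mathcal P$ consist of all polynomials $P$ with nonnegative rational coefficients such that $P\ge\Phi$ on $(0,1)$. Then for all $\beta\in(0,1)$ and $n\ge1$,*

$$v_\beta(o)=-\beta\Phi(\beta),\qquad e_{n+1}(v_\beta/4)\ge\frac\beta2\left[\Phi(\beta)-\Phi(2^{-1/n}\beta)\right]. \tag{4.3}$$

*Proof.* We may ignore the rationality requirement, since coefficients can be raised by arbitrarily small amounts.

Let $\epsilon>0$. Choose $\beta_1\in(\beta,1)$ with $\Phi(\beta_1)\le\Phi(\beta)+\epsilon$. Choose $m$ so large that $Q(z)=\epsilon+(z/\beta_1)^m$ satisfies $Q(\beta)\le2\epsilon$. Considering $z\le\beta_1$ and $z>\beta_1$ separately, we see that $\Phi(\beta)+Q(z)\ge\Phi(z)$ on $(0,1)$. Hence $\inf_{\mathcal P}P(\beta)=\Phi(\beta)$, which is the first claim.

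Let $b=2^{-1/n}\beta$ and $\Delta=\Phi(\beta)-\Phi(b)$, and consider

$$P(z)=\Phi(b)+\Delta(z/b)^n+Q(z).$$

For $z\le b$ we have $P(z)\ge\Phi(b)\ge\Phi(z)$. For $z>b$ we have $P(z)\ge\Phi(\beta)+Q(z)\ge\Phi(z)$. Since $(\beta/b)^n=2$,

$$P_{<n}(\beta)+\tfrac14P_{\ge n}(\beta)\le\Phi(b)+\Delta/2+2\epsilon=\Phi(\beta)-\Delta/2+2\epsilon.$$

The second claim now follows from (4.2). □

### 4.2 Proof of Theorem 2.2

We use the inequality $1-2^{-1/n}\ge1/(2n)$, which holds because $r\mapsto1-2^{-r}$ is concave on $[0,1]$.

*Part (a).* Enumerate $E$ as $\{\beta_k\}_{k\ge1}$, and apply Lemma 4.1 with $\Phi(\beta)=\sum_{k:\beta_k\le\beta}2^{-k}$. At $\beta=\beta_k$, (4.3) gives $e_{n+1}(\overline v)\ge\beta2^{-k-1}$ for all $n$. At $\beta\notin E$, the function $\Phi$ is continuous, so $e_n(\overline v)\to0$ by Theorem 2.1(a).

*Part (b).* For each $k\ge1$, cover $E$ by open intervals $J_{ki}\subset(0,1)$ with $\sum_i|J_{ki}|^s\le4^{-k}$. Apply Lemma 4.1 with

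$$\Phi(\beta)=\sum_{(k,i):\ \inf J_{ki}\le\beta}2^k|J_{ki}|^s.$$

Let $\beta\in E$. For each $k$, take an interval $J=J_{ki}$ containing $\beta$, and put $h=|J|$ and $n=\lfloor\beta/(2h)\rfloor$. As $k\to\infty$ we have $n\to\infty$, and eventually $h\ge\beta/(4n)$. Moreover,

$$2^{-1/n}\beta\le\beta-\beta/(2n)\le\beta-h<\inf J<\beta.$$

Hence (4.3) gives

$$n^se_{n+1}(\overline v)\ge\frac\beta2\,2^k(nh)^s\ge\frac\beta2\,2^k(\beta/4)^s,$$

which tends to infinity with $k$.

*Part (c).* Choose nonempty open intervals $J_j\subset(0,1)$, $j\ge1$, with lengths $m_j$, such that $\sum_jm_j<\infty$ and each point of $E$ lies in infinitely many of them. Let

$$b_j=\sup J_j,\qquad n_j=\lceil1/m_j\rceil,\qquad Z_j(z)=\tfrac12(z/b_j)^{n_j}.$$

Let $\mathcal P$ consist of the polynomials $\sum_{j\notin A}m_j+\sum_{j\in A}m_jZ_j$, where $A$ ranges over the finite sets of indices. The infimum in (4.2) can be taken separately for each $j$. Comparing $\theta=4$ with $\theta=1$, we obtain for $n\ge1$

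$$e_{n+1}(\underline v)=\beta\sum_{j:\,n_j\ge n}m_jd_j,\qquad d_j=\min\{1,4Z_j(\beta)\}-\min\{1,Z_j(\beta)\}\ge0.$$

Note that $1\le n_jm_j\le2$. If $\beta\in J_j$, then

$$1>\beta/b_j\ge\beta/(\beta+m_j)\ge e^{-m_j/\beta}.$$

Thus $\frac12e^{-2/\beta}\le Z_j(\beta)\le\frac12$, and so $d_j\ge Z_j(\beta)\ge\frac12e^{-2/\beta}$. For $\beta\in E$ it follows that

$$\sum_{n\ge1}e_{n+1}(\underline v)=\beta\sum_jn_jm_jd_j=\infty.$$

*Part (d).* Apply Lemma 4.1 with $\Phi(\beta)=\beta$. Then $v_\beta(o)=-\beta^2$ and $e_{n+1}(\overline v)\ge\beta^2/(4n)$, which gives the first claim.

For the second claim, let $v=1-(1-v_\beta)^{1/p}$. Then $v\le0$ and $1+v^-=(1+v_\beta^-)^{1/p}$, so $v\in V_\beta^p$. Choose a rational $b\in(\beta^p,\beta)$. For $n\ge1$, the polynomial $P(z)=b+(z/b)^n$ belongs to $\mathcal P$, and

$$v(\sigma^nP)=1-(1+b^{-n})^{1/p}\ge-b^{-n/p}.$$

Therefore

$$(B_\beta^{n+1}v)(o)\ge-\beta\left[b+(\beta b^{-1/p})^n\right].$$

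The right-hand side tends to $-\beta b>v_\beta(o)$. □

### 4.3 Cake Eating: Proof of Theorem 2.3

We construct $U$ through its conjugate, which we take to be a mixture of the conjugates of isoelastic utility functions. For $k\ge2$, let $w_k=a_k-a_{k+1}\ge0$. Then $\sum_{k\ge n}w_k=a_n$ for $n\ge2$, and $\sum_kkw_k\le\sum_na_n<\infty$. Define

$$\phi(q)=\sum_{k\ge2}w_kq^{1-1/k},\qquad U(\xi)=\inf_{q>0}\{q\xi-\phi(q)\}. \tag{4.4}$$

The series and its derivatives converge locally uniformly on $(0,\infty)$. We have $\phi''<0$, and $\phi'$ decreases from $\infty$ to $0$. For $\xi>0$, the infimum is attained at $q=(\phi')^{-1}(\xi)$. Thus

$$U'(\xi)=q,\qquad U(\xi)=-\sum_kw_kq^{1-1/k}/k<0.$$

As $\xi\downarrow0$, we have $U(\xi)\to-\infty=U(0)$. Hence $U$ has the stated regularity.

Paths from $x$ correspond to consumption sequences $\xi_t\ge0$ with $\sum_t\xi_t\le x$. Let $\lambda>0$, and let $m_t>0$ be any weights. Taking $q=\lambda/m_t$ in (4.4) and summing over $t$ gives

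$$\sum_tm_tU(\xi_t)\le\lambda x-\sum_kw_k\lambda^{1-1/k}\sum_tm_t^{1/k}. \tag{4.5}$$

We also use the elementary bounds

$$\frac{1-\beta}k\le1-\beta^{1/k}\le\frac{\ln(1/\beta)}k. \tag{4.6}$$

Let $\xi_t^*=\phi'(\lambda\beta^{-t})$. Then

$$\sum_t\xi_t^*=\sum_k\frac{w_k(1-1/k)\lambda^{-1/k}}{1-\beta^{1/k}}.$$

By (4.6) and $\sum_k kw_k<\infty$, this is a finite continuous function of $\lambda$ that decreases from $\infty$ to $0$. Fix $\lambda$ so that it equals $x$. With $m_t=\beta^t$, equality holds in (4.5) for $\{\xi_t^*\}$. Hence

$$v_\beta(x)=\lambda x-\sum_k\frac{w_k\lambda^{1-1/k}}{1-\beta^{1/k}}>-\infty. \tag{4.7}$$

By Lemma A.1, $(B_\beta^n(cv_\beta))(x)$ is the supremum of the left-hand side of (4.5) with $m_t=\beta^t$ for $t<n$ and $m_t=c\beta^t$ for $t\ge n$. Subtracting (4.5) from (4.7), we obtain for $n\ge2$

$$e_n(cv_\beta)\ge\sum_kw_k\lambda^{1-1/k}\beta^{n/k}\,\frac{c^{1/k}-1}{1-\beta^{1/k}}\ge\frac{\min\{1,\lambda\}\,\beta\ln c}{\ln(1/\beta)}\,a_n.$$

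The last step keeps only the terms with $k\ge n$, and uses (4.6) and $c^{1/k}-1\ge(\ln c)/k$.

For iteration from zero, modify $\{\xi_t^*\}$ by moving all consumption from period $n$ onward to period $0$. Since $U$ is negative and concave,

$$(B_\beta^n0)(x)-v_\beta(x)\ge U\Big(\xi_0^*+\sum_{t\ge n}\xi_t^*\Big)-U(\xi_0^*)\ge U'(x)\sum_{t\ge n}\xi_t^*.$$

Keeping only the terms with $k\ge t$ in the series for $\xi_t^*$ gives $\xi_t^*\ge\frac12\min\{1,1/\lambda\}\beta a_t$ for $t\ge2$. This proves (2.9). □

### 4.4 The Role of the Two Restrictions

First consider the nonconvergence example of Kamihigashi (2014, Subsection 4.3). It has returns $-\alpha$ and $-b^{-i}$, where $0<\alpha<b<1$ and $b$ is set equal to the discount factor. Hold $b$ fixed and let $\beta$ vary. The value at the state $(0,0)$ is then $0$ for $\beta<b$ and $-\alpha/(1-\beta)$ for $\beta\ge b$.

Iteration from zero yields $0$ at that state, so it fails for every $\beta\ge b$. By Theorem 2.1(a), iteration from any function in $V_\beta^{1+}$ succeeds there for every $\beta\ne b$.

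Next we show that (2.1) cannot be dropped. Allow coefficients of both signs in (4.1). Each path still has only finitely many nonzero returns, so $v_\beta$ is well defined. By the Weierstrass theorem, for each $n\ge1$ there is a polynomial $q_n$ with $1\le z^nq_n(z)\le2$ on $[1/2,1]$. Let $\mathcal P$ consist of $0$ and the polynomials $-1+z^nq_n(z)$.

For every $\beta\in[1/2,1)$, the function $v_\beta$ is real-valued and $v_\beta(o)=0$. However, (4.2) gives $(B_\beta^{n+1}(v_\beta/4))(o)\ge\beta/2$ for all $n\ge1$. Thus convergence fails on a whole interval of discount factors.

## 5 Concluding Remarks

Under (2.1), and for initial functions of the right order of magnitude, we have identified what value iteration guarantees at a given state without topological assumptions. Convergence can fail on a countable set of discount factors, and on no larger set. For almost every discount factor with a finite value, the worst-case error is of order $1/n$, while from below the errors are summable and nothing faster is guaranteed. The asymmetry between the two directions observed by Kamihigashi (2014) therefore persists for typical discount factors, but only as a small difference in rates.

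Our lower bounds concern value iteration itself and do not exclude faster methods. We also leave open which exceptional sets can occur in concave models with finitely many state variables.

## Appendix A Proofs

### A.1 Proof of Theorem 2.1

We first rewrite the problem in terms of nonnegative losses. Two lemmas then bound the iterates, and the three parts of the theorem follow from these bounds.

Fix $x\in X$ and $\gamma\in I$. It suffices to prove the theorem for $\beta<\gamma$, since $I$ is a countable union of intervals $(0,\gamma)$. By (2.1), there is $M\ge1$ such that

$$\ell_t:=M\gamma^{-t}-u_t\in[0,\infty]$$

for all $t$ and all paths in $\Pi(x)$. For $\beta\in(0,\gamma)$, define

$$G(\beta)=\frac M{1-\beta/\gamma},\qquad F(\beta)=\inf_{\Pi(x)}\sum_{t=0}^\infty\beta^t\ell_t=G(\beta)-v_\beta(x). \tag{A.1}$$

The function $F$ is increasing, with values in $[0,\infty]$.

Now fix $\beta\in(0,\gamma)$. Let

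$$\epsilon_n=\sum_{t\ge n}\beta^tM\gamma^{-t}=G(\beta)(\beta/\gamma)^n,$$

and note that $\epsilon_n\ge\beta^n$. For a path in $\Pi(x)$, put

$$H_n=\sum_{t<n}\beta^t\ell_t,\qquad R_n=\sum_{t\ge n}\beta^t\ell_t,\qquad A_n=\epsilon_n-\beta^nv_\beta(x_n).$$

Then $A_n$ is the infimum of $R_n$ over the paths that share $x_0,\dots,x_n$ with the given path. Hence

$$0\le A_n\le R_n,\qquad\beta^nv_\beta^+(x_n)\le\epsilon_n. \tag{A.2}$$

For $\lambda\ge1$ and $n\ge1$, we have $\lambda^{t/n}\ge1$ for all $t$, and $\lambda^{t/n}\ge\lambda$ for $t\ge n$. Therefore

$$H_n+A_n/\lambda\ge F(\lambda^{-1/n}\beta),\qquad H_n+\lambda R_n\le\sum_{t=0}^\infty(\lambda^{1/n}\beta)^t\ell_t. \tag{A.3}$$

The first inequality is obtained with $R_n$ in place of $A_n$, after which we take the infimum over continuations.

The first lemma is the usual finite-horizon formula; compare Kamihigashi (2014, Lemma A.2).

**Lemma A.1.** *Let $v\in V_\beta^p$ with $p\ge1$. For all $n\ge1$, we have $B_\beta^nv\in V$ and*

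$$(B_\beta^nv)(x)=\sup_{\Pi(x)}\Big\{\sum_{t<n}\beta^tu_t+\beta^nv(x_n)\Big\}. \tag{A.4}$$

*Proof.* We have $u_t\le M\gamma^{-t}$, and $v(x_n)$ is bounded above on $\Pi(x)$ by (A.2) and (2.6). Thus the right-hand side of (A.4) is less than $\infty$. Since $x$ is arbitrary, it defines a function $f_n\in V$, and $f_0=v$. Taking the supremum first over continuations from $x_1$ and then over $x_1\in\Gamma(x)$ gives $f_{n+1}=B_\beta f_n$. □

Put $W_n=G(\beta)-(B_\beta^nv)(x)$. Our task is to compare $W_n$ with $F(\beta)$. By (A.4),

$$W_n=\inf_{\Pi(x)}\{H_n+\epsilon_n-\beta^nv(x_n)\}. \tag{A.5}$$

**Lemma A.2.** *Let $v\in V$ satisfy (2.6), and let $K\ge1$. Define*

$$\lambda_n=c(K\beta^{-n})^{p-1},\qquad\delta_n=c(2G(\beta))^p(\beta/\gamma^p)^n.$$

*Then*

$$W_n\ge\min\{K,F(\lambda_n^{-1/n}\beta)\}-\epsilon_n-\delta_n. \tag{A.6}$$

*Furthermore, for every path in $\Pi(x)$ with $R_n+\epsilon_n\le K$,*

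$$W_n\le H_n+\lambda_nR_n+(\lambda_n+1)\epsilon_n. \tag{A.7}$$

*Proof.* Given a path, let

$$y=\beta^n(1+v_\beta^-(x_n)),\qquad z=\beta^n(1+v^-(x_n)).$$

We have $A_n=y+[\epsilon_n-\beta^nv_\beta^+(x_n)]-\beta^n$. The bracket lies in $[0,\epsilon_n]$ by (A.2), so

$$y-\epsilon_n\le A_n\le y+\epsilon_n. \tag{A.8}$$

By (A.2) again, $1+v_\beta^+(x_n)\le2G(\beta)\gamma^{-n}$. The first inequality in (2.6) then gives $\beta^n(1+v^+(x_n))\le\delta_n$. Since $-v=(1+v^-)-(1+v^+)$, we obtain

$$z-\delta_n\le\epsilon_n-\beta^nv(x_n)\le z+\epsilon_n. \tag{A.9}$$

The other two inequalities in (2.6) give

$$y\le K\ \Rightarrow\ z\le\lambda_ny,\qquad z\le K\ \Rightarrow\ y\le\lambda_nz. \tag{A.10}$$

If $z>K$, then $H_n+z>K$. If $z\le K$, then (A.10), (A.8), and (A.3) give

$$H_n+z\ge H_n+A_n/\lambda_n-\epsilon_n\ge F(\lambda_n^{-1/n}\beta)-\epsilon_n.$$

Together with (A.5) and (A.9), these two cases prove (A.6).

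If $R_n+\epsilon_n\le K$, then $y\le R_n+\epsilon_n\le K$ by (A.8) and (A.2). Hence $z\le\lambda_n(R_n+\epsilon_n)$ by (A.10). Now (A.7) follows from (A.5) and (A.9). □

*Proof of part (a).* Let $v\in V_\beta^{1+}$, and let $0<\beta'<\beta<\beta''<\gamma$. Choose $p>1$ so close to one that

$$\beta'<\beta^p,\qquad\beta^{2-p}<\beta'',\qquad\beta<\gamma^p.$$

Apply Lemma A.2 with this $p$ and any $K\ge1$. As $n\to\infty$,

$$\lambda_n^{-1/n}\beta\to\beta^p,\qquad\lambda_n^{1/n}\beta\to\beta^{2-p},\qquad\delta_n\to0,\qquad\lambda_n\epsilon_n\to0.$$

By (A.6), $\liminf_nW_n\ge\min\{K,F(\beta')\}$. Since $K$ is arbitrary, $\liminf_nW_n\ge F(\beta')$.

Next take any path with $\sum_t(\beta'')^t\ell_t<\infty$. Along it $R_n+\epsilon_n\to0$, so (A.7) applies for large $n$. With (A.3), it gives $\limsup_nW_n\le\sum_t(\beta'')^t\ell_t$. Hence $\limsup_nW_n\le F(\beta'')$, which is trivial if no such path exists.

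Letting $\beta'\uparrow\beta$ and $\beta''\downarrow\beta$, we conclude that

$$F(\beta-)\le\liminf_nW_n\le\limsup_nW_n\le F(\beta+).$$

Thus $W_n\to F(\beta)$ whenever $F$ is continuous at $\beta$. By (A.1), $F$ has the same points of continuity as $\beta\mapsto v_\beta(x)$. Being increasing, it has only countably many discontinuities. □

*Proof of parts (b) and (c).* Let $F(\beta)<\infty$ and $v\in V_\beta^1$. We may take $c>1$ in (2.6). Since $p=1$, we have $\lambda_n=c$ whatever the value of $K$, and $\delta_n=2c\epsilon_n$. Let

$$\Delta_n=F(\beta)-F(c^{-1/n}\beta).$$

Taking $K$ large in (A.6) gives

$$F(\beta)-W_n\le\Delta_n+(2c+1)\epsilon_n. \tag{A.11}$$

For the opposite direction, take a sequence of paths, indexed by $k$, whose total losses $\sum_t\beta^t\ell_t^k$ are finite and converge to $F(\beta)$. Their tails $R_n^k$ are uniformly bounded. By a diagonal argument, we may assume that $R_n^k\to R_n^*$ as $k\to\infty$, for every $n$. The sequence $\{R_n^*\}$ is decreasing. Applying (A.7) to these paths with $K$ large, we obtain

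$$W_n-F(\beta)\le(c-1)R_n^*+(c+1)\epsilon_n. \tag{A.12}$$

For $r\in(0,1)$, the identity $1-r^t=(1-r)\sum_{n=1}^tr^{n-1}$ gives

$$(1-r)\sum_{n\ge1}r^{n-1}R_n^k=\sum_t(1-r^t)\beta^t\ell_t^k\le\sum_t\beta^t\ell_t^k-F(r\beta).$$

By Fatou's lemma,

$$(1-r)\sum_{n\ge1}r^{n-1}R_n^*\le F(\beta)-F(r\beta). \tag{A.13}$$

Since $\{R_n^*\}$ is decreasing, the left-hand side is at least $(1-r^n)R_n^*$ for each $n$. Taking $r=c^{-1/n}$ yields $(c-1)R_n^*\le c\Delta_n$. Combining this with (A.11) and (A.12), we arrive at

$$e_n(v)\le c\left[F(\beta)-F(c^{-1/n}\beta)\right]+(2c+1)\epsilon_n. \tag{A.14}$$

Let $N_s$ be the set of $\beta\in(0,\gamma)$ such that $F(\beta)<\infty$ and

$$\limsup_{h\downarrow0}\frac{F(\beta)-F(\beta-h)}{h^s}=\infty.$$

This set does not depend on $v$. We have $\beta-c^{-1/n}\beta\le(\ln c)/n$, and $\epsilon_n$ decays geometrically. Hence (A.14) gives $e_n(v)=O(n^{-s})$ whenever $\beta\notin N_s$.

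If $\beta\notin N_1$, then dividing (A.13) by $1-r$ and letting $r\uparrow1$ shows that $\sum_nR_n^*<\infty$. If in addition $v\le v_\beta$, then $B_\beta^nv\le v_\beta$, so that $e_n(v)=W_n-F(\beta)$. This is summable by (A.12).

It remains to show that $N_s$ is $s$-null. It suffices to treat $N=\{\beta\in N_s:F(\beta)\le m\}$ for each integer $m$. Let $L>0$. Each $\beta\in N$ is the right endpoint of a nondegenerate closed interval $J\subset(0,\gamma)$ over which $F$ rises by more than $L|J|^s$.

By the basic covering theorem (Mattila, 1995, Theorem 2.1), this family has a countable disjoint subfamily $\{J_i\}$ such that the concentric intervals five times as long cover $N$. The increments of $F$ over the $J_i$ add up to at most $m$. Hence

$$\sum_i(5|J_i|)^s\le5^sm/L.$$

Since $L$ is arbitrary, $N$ is $s$-null. □

### A.2 Proof of Proposition 3.1

Write $S(\pi)=\sum_t\beta^tu_t$ for the total return on a path $\pi$, and call $\pi$ *good* if $S(\pi)>-\infty$. Let $w=1+v_\beta^-$. Since $v\le v_\beta$, the first and third inequalities in (2.6) hold with $p=c=1$. Thus $v\in V_\beta^1$ if and only if $v^-\le Cw$ for some constant $C>0$.

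On a good path, $\beta^tv_\beta(x_t)\ge\sum_{i\ge t}\beta^iu_i\to0$, so $\beta^tw(x_t)\to0$. Hence the bound $v^-\le Cw$ implies (2.4).

Conversely, suppose that $v$ satisfies (2.4), but that for every $C>0$ there is a state $y$ with $v^-(y)>Cw(y)$. Such a state has $w(y)<\infty$, so a good path exists.

We first show how to modify a good path $\pi=\{x_t\}$. Let $\epsilon>0$, and let $T\ge1$ be any integer so large that

$$\forall t\ge T,\qquad\beta^tv(x_t)>-1,\qquad\Big|\sum_{i\ge t}\beta^iu_i\Big|\le\epsilon.$$

Choose $y$ with $v^-(y)>\max\{\beta^{-T},1/(\beta\epsilon)\}\,w(y)$. Let $t\ge T$ be the smallest integer with $\beta^tw(y)\le\epsilon$. Either $t=T$ or $\beta^tw(y)>\beta\epsilon$, and in both cases $\beta^tv(y)\le-1$. Hence $v(y)<v(x_t)$, and so $y<x_t$ because $v$ is increasing.

By free disposal, we can replace $x_t$ by $y$ without lowering $u_{t-1}$. From $y$ we continue along a path with total return at least $v_\beta(y)-1\ge-w(y)$. The resulting path $\pi'$ agrees with $\pi$ before period $t$, and it satisfies

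$$\beta^tv(x_t')\le-1,\qquad\sum_{i<t}\beta^iu_i'\ge S(\pi)-\epsilon,\qquad S(\pi')\ge S(\pi)-2\epsilon.$$

Now start from a good path $\pi^0$ and apply this modification repeatedly. At step $j\ge1$, use $\epsilon=2^{-j}$, and take $T$ larger than the period chosen at the previous step. The chosen periods $t_j$ increase strictly, and the states up to period $t_j$ are never changed after step $j$. The construction therefore defines a limiting path.

On this path, the partial sums over $i<t_j$ are at least $S(\pi^0)-2$. Its total return exists by (2.1), so the path is good. But $\beta^{t_j}v(x_{t_j})\le-1$ for every $j$, which contradicts (2.4). □
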